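# A Finite-State Learner with Optimal Tracking of a Switching Bias

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The Brain-CA Estimator tracks the bias θ of a bit stream with N states. Its stationary law is binomial, its variance is about θ(1−θ)/N, and one change of bias can cost it cumulative squared error of order N. This paper shows that slow recovery is not a necessary price for that variance. For every η > 0 and all large N, we construct a randomized, time-invariant machine with N states that pays at most (θ(1−θ)+η)/N per step and $O_\eta(\log N)$ per change, whatever the size of the change. The observations are independent and their biases are fixed in advance. The machine knows neither the horizon nor the number of changes, and its guarantee also covers gradual drift. With a matching lower bound, this determines the minimax cumulative squared error of N-state machines over T steps with S changes. It is of order $T/N+(S+1)\log\frac{2T}{S+1}$.

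## I. Introduction

A probability estimator with little memory must average over a long past to be accurate, and must discard that past when the source changes. This paper determines how well both can be done with a given number of states.

The observations $x_t\sim\mathrm{Bernoulli}(\theta_t)$ are independent, and $\theta_1,\theta_2,\dots$ is an unknown deterministic sequence. An *N-state machine* has at most N states, a fixed initial state, and a randomized transition rule that depends only on the current state and observation. Its estimate $\hat\theta_t$ is a function of its state before it reads $x_t$. For a finite time interval I, put
$$\mathrm{Loss}(I)=\sum_{t\in I}\mathbb E(\hat\theta_t-\theta_t)^2 .$$

Felix [1] proves an exact tracking law for the Brain-CA Estimator. On its N tracking states the stationary distribution is $\mathrm{Binomial}(N-1,\theta)$, the variance is $(1-1/N)\theta(1-\theta)/N$, and the mean relaxes at rate $1/N$. Its supplement infers heuristically, for logarithmic loss, a regret of order $T/N+SN$ under S changes. At the best width this is $\sqrt{ST}$.

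The binomial machine goes back to Samaniego [2]. Leighton and Rivest [3] showed that its stationary error has the optimal order, and Berg, Ordentlich and Shayevitz [4] attained that order deterministically. Ryabko [5] proposed the same chain for changing sources and analyzed its relaxation, which takes time of order N or more. Without a state budget, a logarithmic cost per change is familiar from universal coding [6], and there are efficient horizon-dependent algorithms [7], [8]. Gafni, Iyengar and Zeevi [9] study squared-error tracking in that setting. Wu, Wang and Deng [10] count states, but for a constant mean and with a free clock. We know of no earlier determination of the joint dependence on N, T and S.

**Contributions.**

1. *Tracking law.* For large N, a single N-state machine keeps the binomial variance to within $\eta/N$ and lowers the cost of a change from order N to $O_\eta(\log N)$ (Theorem 1, Sec. IV).
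2. *Optimality.* The minimax loss is of order $T/N+(S+1)\log(2T/(S+1))$ for all $N\ge1$ and $0\le S<T$ (Theorem 2, Sec. V).
3. *Rigidity.* An N-state machine with exactly the binomial law moves only between adjacent states, so exactness has to be given up (Proposition 1, Sec. V).

The construction uses classical parts: the chain of [1], [2], the growing precision of [1], one-sided sequential tests [11], and random clocks in the spirit of [12]. Small tests also serve as subroutines in [4]. What is added here is a way to nest tests for every size of change while spending only a small fraction of the states on them.

## II. The Guarded Estimator

Fix $0<\eta\le1/10$. The machine first flips each observation with probability η, and it reports $(p-\eta)/(1-2\eta)$, where p is its internal estimate. This multiplies the loss by $1+O(\eta)$ and adds at most η to $\theta(1-\theta)$. In Secs. II–IV we therefore assume $\theta_t\in[\eta,1-\eta]$ and study p.

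### A. State Representation

Let $\langle y\rangle$ be the least power of two that is at least y. Put $M=\langle4/\eta^2\rangle$, let W be the largest power of M with $MW^2\le N$, and set
$$J=\lfloor(1-\eta)N/W^2\rfloor,\qquad L=\log_2W,\qquad \varepsilon=\eta/(24M^4),$$
$$U=L^{1/3},\qquad G=\langle L^3\rangle,\qquad h=\lceil\log_2(G^2L^4)\rceil .$$
Then $\eta^{-2}\le J\le M^3$ and $JW^2\ge(1-2\eta)N$.

We will choose, in this order, a small $\lambda\le\min(\varepsilon,10^{-6}\eta)$, a small $\sigma_0$, a large A, and finally a large N. The positive constants $c,C$ depend only on η and on parameters already chosen. The notation $O(\eta)$ hides an absolute constant, and $o(1)$ refers to $N\to\infty$.

A state consists of a **level** $w\in\{1,M,M^2,\dots,W\}$ and a stack of **frames**. Write $n=Jw^2$. A level is *high* if $w>W/L$ and *low* otherwise.

- The bottom frame is the **core**. It has *length* w and a counter $j\in\{0,\dots,n\}$, and the estimate is $p=j/n$. It is awake or asleep. When it is asleep, w divides j.
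- The other frames are **guards**. A guard has a length a, which is a power of 16 with $256\le a\le w/U$. It also has a sign $s=\pm1$, an integer counter, and a flag recording whether it has been *promoted*. Lengths decrease strictly up the stack.

Put $H(a)=h+2\log_2(w/a)\le3L$. A guard's counter lies in $[-a,ha]$ before promotion and in $[-a,H(a)a]$ afterwards.

The machine is **at rest** when the core is asleep and there is no guard. It starts at rest with $w=1$ and $j=0$. Two parameters depend on the state:
$$R=\begin{cases}\langle30hL/\eta\rangle&\text{core awake at a high level},\\ \langle1000L\rangle&\text{otherwise},\end{cases}\qquad
\sigma=\sigma_w=\begin{cases}L^{-1/8}&w\text{ high},\\ \sigma_0&w\text{ low}.\end{cases}$$
For large N, R divides G and $\sigma R\le CL$.

### B. Update Algorithm

To *launch* a guard is to push it on the stack, unpromoted, with counter 0 and a fair random sign. A sleeping core may launch any guard length, an awake core any length up to $w/\sqrt L$, and a guard any length below its own.

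**Algorithm 1** (one step, on observation x)

1. **Clocks.** Independently, each guard of length a *rings* with probability $1/(La^2)$, and an awake core rings with probability $\varepsilon/n$.
   - If the core rings, go to the rest state at level $\min(Mw,W)$ whose estimate is nearest to p.
   - Otherwise remove each ringing guard and everything above it.
2. **Action.** If nothing rang, the top frame does one of the following.
   - A sleeping core wakes with probability $\sigma/n$, launches each length a with probability $\lambda/(La^2)$, and otherwise waits.
   - Any other frame launches each permitted length a *for which $Ra$ divides its counter* with probability $\lambda/a$. Otherwise it *moves*.
   - In a move of the core, j increases by one with probability $1-p$ if $x=1$, and decreases by one with probability p if $x=0$.
   - In a move of a guard, the counter changes by $\pm1$ with mean $s(x-p)/2-128/a$.
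3. **Thresholds.** While the top frame is a guard, of length a, to which one of these rules applies, apply it.
   - Counter $-a$: remove the guard.
   - Counter $ha$, unpromoted: promote it, and delete the guards beneath it of length less than $Ga$. Round the counter of the frame now directly beneath it, randomly and without bias, to one of the two nearest multiples of $\min(Ga,w)$.
   - Counter $H(a)a$: raise the **alarm**, which returns the machine to its initial state.

A guard of length a tests for an error of order $1/a$. It carries shorter guards so that a slow test does not hide a large change. Promotion is rare when the estimate is good, and it lets the long final part of a test be attached to very few states. Sleep lets the machine spend most of its time in the small set of states that can afford frequent guards.

Rounding respects the counter ranges, because its grid divides the length of the rounded frame. The rules also maintain the following invariant.

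> $(*)$ A frame directly beneath a guard of length a has its counter divisible by $Ra$ if the guard is unpromoted. If the guard is promoted, that counter is divisible by $\min(Ga,w)$, and the frame is either the core or has length at least $Ga$.

In particular, when both frames are guards, $Ra$ divides the lower counter.

## III. Memory Profile

**Lemma 1 (State count).** *For large N, the guarded estimator has at most N states.*

*Proof.* Fix w and R, and put $\gamma=3h/R$. For a guard of the k-th smallest length, $k\ge0$, count the configurations of its counter and of everything above it, and divide by the number of its counter values. Let $\rho_k$ be the maximum of this ratio over the two values of its flag.

Suppose the guard has length a and $D\ge(h+1)a$ counter values, and let $a'<a$ be the i-th length. By $(*)$, an unpromoted guard of length $a'$ directly above it accounts for at most
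$$\Big(\frac D{Ra'}+1\Big)\cdot2(h+2)a'\rho_i$$
configurations. A promoted one requires $Ga'\le D$, and accounts for at most $\frac{2D}{Ga'}\cdot8La'\rho_i$. Hence
$$\rho_k\le1+\sum_{i<k}\big(\gamma+3\cdot16^{i-k}\big)\rho_i .$$
Induction gives $\rho_k\le2(1+2\gamma)^k$. There are at most L lengths, so $\rho_k\le\rho:=2\exp(6hL/R)$. Since $h\le10\log_2L+3$, we always have $\rho=O(L^{1/10})$. When the core is awake at a high level, $\rho\le3$ and $\gamma L\le\eta/10$.

The states with $w\mid j$ number at most
$$2(Jw+1)\Big(1+\sum_{a\le w/U}4(H(a)+2)a\rho\Big)=O\big(Jw+n\rho\log L/U\big).$$
Summed over all levels, this is $o(N)$.

If $w\nmid j$, then the core is awake and $j\ne0$. By $(*)$, such states number at most $n(1+\gamma L\rho)$. Over the low levels $\sum n=O(N/L^2)$, so these levels contribute $o(N)$. The high levels contribute at most
$$(1+0.3\eta)\frac{JW^2}{1-M^{-2}}\le\frac{1+0.3\eta}{1+\eta}N .$$
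The total is less than N for large N. ∎

## IV. Analytical Foundations

### A. Tracking Law

**Theorem 1 (Tracking law).** *For every $\eta>0$ there are $C_\eta$ and $N_\eta$ such that, for each $N\ge N_\eta$, one N-state machine has the following property. For every deterministic bias sequence and every finite interval I, with $\omega=\max_I\theta_t-\min_I\theta_t$,*
$$\mathrm{Loss}(I)\le\frac1N\sum_{t\in I}\big(\theta_t(1-\theta_t)+\eta\big)+C_\eta\big(1+\omega^2|I|\big)\log N. \tag{1}$$
*If the machine is instead placed in an arbitrary state at the start of I, then (1) holds with an additional term $C_\eta\log N\log\log N$.*

If the bias changes S times, applying (1) to each constant piece gives
$$\mathrm{Loss}([1,T])\le\frac1N\sum_{t\le T}\big(\theta_t(1-\theta_t)+\eta\big)+C_\eta(S+1)\log N. \tag{2}$$
If the bias has total variation $V>0$, put $k=\lceil T^{1/3}V^{2/3}\rceil$ and cut $[1,T]$ greedily into at most $k+1$ intervals with $\omega\le V/k$. The same machine then has loss $O_\eta\big(T/N+(1+T^{1/3}V^{2/3})\log N\big)$.

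The rest of this section proves Theorem 1.

### B. Quiet Guards

A length a is **quiet** if $|\theta_t-p_t|\le128/a$. Hypotheses of this kind need only hold up to a stopping time, at which all counts are then stopped.

The **family** of a guard consists of that guard, the guards it launches, the guards they launch, and so on. Its **cost** is the sum over its members of squared length plus number of moves. The cost bounds the number of steps the family uses, including the launch, since each member is launched once and removed once.

**Lemma 2 (Quiet guards).** *A newly launched guard of quiet length a has expected family cost at most $2a^2$. It is promoted with probability at most $2^{-h}$, and it raises the alarm with probability at most $2^{-h}a^2/w^2$.*

Let the top frame F be a guard or an awake core. Let v be a power of two not exceeding its length, and suppose that all lengths up to some $d\le v$ are quiet. An **interruption** is any of the following:

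- F launches a guard longer than d;
- an **accident** occurs, meaning that a guard above F raises the alarm, or is promoted while its length a satisfies $Ga>v$;
- F or a frame beneath it rings.

A **run** of F lasts until a stopping time no later than the first interruption or the removal of F. The rounding caused by an accident is not part of the run. For a run, let

- m be the expected number of moves of F;
- q be the expected total cost of the families started by F with lengths at most d;
- ν be the expected sum of the conditional variances of the roundings of its counter.

A **block** is a run that ends at an interruption or at an *exit*. An exit occurs when F is on top with its counter at a multiple of v other than the starting value. Rounding grids in a run divide v, so the counter never jumps over such a multiple.

**Lemma 3 (Runs and blocks).** *Suppose that $m<\infty$, that the counter stays within Z of its start, and that each move has conditional mean at most $\bar\mu$ in absolute value. Then*
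$$\nu\le\frac q{L^4},\qquad \Pr[\text{accident}]\le\frac{2q}{L^4v^2},\qquad q\le\frac{16\lambda}\eta\big(d(Z+\bar\mu m)+m\big). \tag{3}$$
*Suppose that in a block the conditional means have one sign and magnitudes in $[\mu,16\mu]$, where $\mu v\ge64$. Then $m+q\le v^2/40$. If this block starts at a multiple of v, then*

- *it exits against the drift with probability at most $1/40$;*
- *the expected number $m_0$ of moves from the starting value is at most $17v/\eta$.*

*These bounds also hold if the clocks of F and of the frames beneath it are disabled.*

*Proof of Lemmas 2 and 3.* We use a joint induction on lengths. First assume Lemma 2 for lengths up to d.

*Rounding and accidents.* A guard of length a is promoted with probability at most $2^{-h}\le1/(G^2L^4)$, and its promotion contributes rounding variance at most $G^2a^2$. If $Ga>v$, this probability is at most $a^2/(L^4v^2)$. For every a, the alarm probability is also at most $a^2/(L^4v^2)$. Summing over all members of the families proves the first two bounds in (3).

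*Cost.* Let $m_a$ be the expected number of moves of F from multiples of $D=Ra$. Define $\phi(z)=r(D-r)/D$, where $r=z\bmod D$. This function is 1-Lipschitz, its second difference is $2\cdot\mathbf 1\{D\mid z\}-2/D$, and $\phi(z)+z^2/D$ is convex.

A move changes the counter with probability at least η. It therefore changes φ in expectation by at least $\eta\mathbf 1\{D\mid z\}-1/D-\bar\mu$. An unbiased rounding lowers φ in expectation by at most its variance divided by D. Hence
$$\eta m_a\le Z+\bar\mu m+\frac{m+\nu}{Ra}.$$
Whenever F acts, it moves with probability at least $1/2$. So it launches at most $2\lambda m_a/a$ guards of length a in expectation. Since there are at most $L\le R$ lengths,
$$q\le4\lambda\sum_{a\le d}a\,m_a\le\frac{4\lambda}\eta\big(2d(Z+\bar\mu m)+m+\nu\big).$$
The first inequality shows that q is finite. Absorbing $\nu\le q/L^4$ gives (3).

*Blocks.* Here $Z=v$. The displacement is the sum of the conditional means plus a martingale, so optional stopping gives $m\le v/\mu\le v^2/64$ and $\bar\mu m\le16v$. Then (3) gives $q\le v^2/1000$.

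The martingale has second moment at most $m+\nu\le v^2/40$. From a multiple of v, an exit against the drift forces its absolute value to be at least v, so such an exit has probability at most $1/40$. The distance from the starting value gains at least η in expectation at each move from that value. It loses at most $\bar\mu$ at other moves and nothing at roundings. Thus $\eta m_0\le v+\bar\mu m\le17v$.

*Induction step.* Split the life of a guard of quiet length a into blocks with $v=a$ and $d=a/16$. Its moves have means in $[-192/a,-64/a]$, and any interruption removes it. Each block therefore raises its counter by a with probability at most $1/40$, and otherwise lowers it by a or removes the guard.

It follows that the expected number of blocks is at most 2, so the expected cost is at most $a^2+2a^2/40$. Moreover, $2^{z/a}$ is a supermartingale along the blocks, where z is the counter and the value is set to 0 on removal. So the guard is ever on top with counter $ia$ with probability at most $2^{-i}$. Take $i=h$ and $i=H(a)$. ∎

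### C. Large Errors

Fix I, and let θ be the bias at its first step. Replace all biases after I by θ, which does not affect $\mathrm{Loss}(I)$. From the start of I onwards, $|\theta_t-\theta|\le\omega$. For a given state write
$$e=|p-\theta|,\qquad u=we .$$

**Lemma 4 (Escape).** *Consider a state with $e>4\omega$ in which the core is asleep or $u^2\ge2^{28}R$. With probability at least c, the machine comes to rest within $CR/e^2$ steps, and p stays within $e/4$ of its initial value until then.*

*Proof.* Let s be the sign of $\theta-p$. Let v be the least power of 16 with $ve\ge2^{10}$, so that $ve<2^{14}$. If the core is awake, then $v\le w/\sqrt L$. Call a frame *long* if it is an awake core or a guard longer than v. Every long frame may launch length v.

As long as p stays within $e/4$ of its initial value,
$$e/2\le s(\theta_t-p_t)\le2e .$$
Lengths up to $d=v/256$ are then quiet. The moves of any one frame of length at least v have means of one sign, with magnitudes in $[e/8,2e]$. Lemma 3 therefore applies to blocks of such a frame, and gives the following.

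- A block lasts at most $m+q+1\le v^2/30$ steps in expectation, and has an accident with probability at most $L^{-4}$.
- A launch can interrupt a block only if the block starts at a multiple of $Rv/16$. It then does so with probability at most $\sum_{a\ge v/16}(2\lambda/a)(17v/\eta)<10^{-3}$.
- Successive blocks form a walk on the multiples of v, with probability at most $1/40$ of a step against the drift. By gambler's ruin, the walk ever falls behind its starting site with probability at most $1/39$. Each site starts at most two blocks in expectation.

We describe four stages, each succeeding with probability at least c. Coming to rest at any point counts as overall success. The clocks may be generated by independent coins, one for each length and time. We can thus analyze a stage with some clocks disabled and restore them afterwards.

*Stage 1: clear the short guards.* While there are guards of length at most v, the lowest of them rings with probability at least $1/(Lv^2)$ per step. With probability at least $1/2$, within $Lv^2$ steps the top frame is long or the machine is at rest.

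*Stage 2: reach a multiple of $Rv$.* Disable the clocks of long frames. Follow the blocks of the top frame F until its counter is a multiple of $Rv$ or a threshold removes it. The expected number of blocks is at most $2R+1$, and at most 30 of them start at multiples of $Rv/16$ in expectation. So with probability at least $1/2$ this finishes, uninterrupted, within $Rv^2$ steps.

If a restored clock rings sooner, F is removed or the machine comes to rest. When F is removed, by either cause, a guard left on top has its counter divisible by $Rv$, by $(*)$. If the awake core is left on top, repeat the stage once for the core.

*Stage 3: launch length v with sign s.* Disable the core's clock and the clocks of lengths at least v, and follow one block. Let y be the displacement, and put $r=\max(0,1-4e/\eta)$, with $0^0=1$.

At $y\neq0$, the probability of a move towards 0 is at least r times that of a move away from 0. Hence $r^{|y|}$ does not decrease in expectation under such a move. It does not decrease in expectation under rounding either, since rounding does not cross 0 and the function is convex on each side. A move from 0 lowers it by at most $4e/\eta$. Therefore
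$$(4e/\eta)\,m_0\ge(1-r^v)\Pr[\text{exit}]\ge0.4 .$$
The block ends with the desired launch with probability at least $\lambda m_0/(2v)\ge c$. By Markov's inequality, this happens within $Cv^2$ steps with probability at least $c/2$.

*Stage 4: raise the alarm.* Keep the same clocks disabled. The new guard drifts upward. Since $H(v)\le3L<R/16$, the only multiple of $Rv/16$ in its range is 0. Its blocks take at most $6L\cdot v^2/30$ steps in expectation. It therefore raises the alarm within $Lv^2$ steps with probability at least
$$1-\tfrac15-\tfrac1{39}-2\cdot10^{-3}-o(1)>\tfrac12 .$$

The guard clocks disabled in Stages 3 and 4 ring with total probability at most $2/(Lv^2)$ per step. They stay silent through both stages with probability at least c. The core's clock can only bring the machine to rest sooner.

The four stages take $O(Rv^2)$ steps. If the core is asleep, p does not change. If it is awake, then while guards cover it, j stays between two consecutive multiples of w. Its own blocks shift j by at most $Rv+v$. Until the stages succeed or fail, p thus moves by at most $(2w+2Rv)/n$, which is at most $e/4$ because $u^2\ge2^{28}R$. ∎

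The **charged loss** of step t is $(p_t-\theta)^2$ if $|p_t-\theta|>\omega\sqrt L$, and 0 otherwise. A **cycle** runs from one step at rest up to the next step at rest. Put $U_1=2^{14}U$.

**Lemma 5 (Recovery).**

*(a) From any state, the expected charged loss until rest is at most $CR$.*

*(b) A cycle that starts with $e>4\omega$ has at most C steps with a sleeping core in expectation. If also $u\ge U_1$, it ends in an alarm with probability at least $ce^2/L$.*

*Proof.* (a) The values of w and R are constant until rest. Whenever Lemma 4 applies and no trial is in progress, begin a trial. End it at rest, after $CR/e^2$ steps, or when p has moved by more than $e/4$. Each trial loses at most $CR$, and the expected number of trials is at most $1/c$.

A charged step outside the trials has an awake core and loses at most $2^{28}R/w^2$. The core stays awake for at most $n/\varepsilon$ steps in expectation, so these steps also contribute at most $CR$.

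(b) Take v as in Lemma 4. Lengths up to $v/256$ contribute at most $\sum_a2a^2\lambda/(La^2)\le2\lambda$ steps. Longer guards are launched with total probability at most $Ce^2/L$. After such a launch, rest returns within $CL/e^2$ steps in expectation, by repeated use of Lemma 4 with $R=\langle1000L\rangle$.

If $u\ge U_1$, then $v\le w/U$. A guard of length v and sign s is launched with probability $\lambda/(2Lv^2)$, and Stage 4 applies. ∎

### D. Small Errors

Call a level **resolved** if $w\omega\le1$. Suppose that the core wakes at a resolved level with $u<\sqrt L$, and put $Y=w(p-\theta)$. Follow a run of the core with $v=w$ and $d=w/\sqrt L$, until an interruption or until $|Y|\ge\sqrt L$. Lengths up to d are quiet during this run.

Call the run **regular** if it ends with the core ringing. In that case, let $u'$ be the value of u in the resulting rest state.

**Lemma 6 (Contraction).** *The run is irregular with probability at most $C(u^8+1)/L^4$. Its expected charged loss is at most $C(u^2+1)$, and*
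$$\mathbb E[u'^k;\text{ regular}]\le\eta u^k+C\qquad(k=2,4). \tag{4}$$
*At the level $w=W$,*
$$\mathbb E[u'^2;\text{ regular}]\le\eta u^2+\frac{\theta(1-\theta)+O(\eta)}J+CW^2\omega^2. \tag{5}$$

*Proof.* Apply (3) with $m\le n/\varepsilon$, $Z=3Jw\sqrt L$ and $\bar\mu=2\sqrt L/w$. It gives $q\le100\lambda n/(\eta\varepsilon)$, so an accident has probability $O(L^{-4})$.

A move changes Y by at most $w/n$, with mean $(-Y+w(\theta_t-\theta))/n$ and second moment at most $1/(Jn)$. For $k\in\{2,4,8\}$, Taylor's formula bounds the expected change of $Y^k$ by $(C_0-Y^k)/n$, with $C_0$ absolute.

A rounding changes Y by at most 1, and all roundings together contribute variance $\nu w^2/n^2=O(L^{-4})$. Since $|Y|\le\sqrt L+1$, they add $o(1)$ to $\mathbb EY^k$. Let $Y_*$ be the last value of Y in the run, before any passage to rest. Then
$$\mathbb EY_*^k+\frac1n\mathbb E\sum_{\text{moves}}Y^k\le u^k+C_0/\varepsilon+o(1). \tag{6}$$
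The case $k=8$ and Markov's inequality bound the probability of an irregular run.

The core rings with probability $\varepsilon/n$ at every step, so
$$\mathbb E[Y_*^k;\text{ regular}]=\frac\varepsilon n\,\mathbb E\sum_{\text{steps}}Y^k. \tag{7}$$
Let $k\in\{2,4\}$. A step with the core on top is a move with probability at least $1-2\varepsilon$. By (6), such steps contribute at most $2\varepsilon u^k+C$ to (7).

The core rings while a guard is on top with probability at most $\varepsilon q/n\le100\lambda/\eta$. By Cauchy–Schwarz and (6) with exponent $2k$, this event contributes at most $\varepsilon(u^k+1)$ once λ is small enough. This is the last condition on λ.

Thus (7) is at most $3\varepsilon u^k+C$. The expected loss of the run is at most $J/\varepsilon$ times (7) with $k=2$, which gives the loss bound. Since $u'\le M|Y_*|+1$ and $24M^4\varepsilon=\eta$, we also get (4).

At $w=W$, both $p-\theta$ and ω are $o(1)$. A move then changes j with probability $2\theta(1-\theta)+o(1)$. Using $2|Y|W\omega\le\eta Y^2+W^2\omega^2/\eta$, we bound the expected change of $Y^2$ at a move by
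$$\frac1n\Big(-(2-\eta)Y^2+\frac{W^2\omega^2}\eta+\frac{2\theta(1-\theta)+o(1)}J\Big).$$
Summing over moves gives
$$\frac1n\mathbb E\sum_{\text{moves}}Y^2\le u^2+\frac{\theta(1-\theta)+O(\eta)}{J\varepsilon}+CW^2\omega^2 .$$
Use this in place of (6) for the steps with the core on top, and note that $\varepsilon\le\eta/J$. Finally, $u'\le|Y_*|+1/J$ at this level. Since $J\ge\eta^{-2}$, we have $u'^2\le(1+\eta)Y_*^2+2\eta/J$, and (5) follows. ∎

A cycle wakes the core with probability $\sigma/n$, and $\sigma R\le CL$. Lemmas 5(a) and 6 therefore bound the expected charged loss of the awake steps of a cycle by
$$CL/w^2\ \text{ at any level},\qquad C(u^2+1)/w^2\ \text{ at a resolved level}. \tag{8}$$
For $u\ge\sqrt L$, the second bound follows from the first.

### E. Proof of Theorem 1

Define
$$\Lambda(w)=\sum_{\text{levels }w\le w'<W}\frac1{\sigma_{w'}}+L\cdot\mathbf 1\{w\text{ low}\},\qquad \Lambda_0=\Lambda(1),$$
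so that $L\le\Lambda_0\le CL$. For a rest state at a resolved level, put $\bar u=\min(u,U_1)$ and
$$\Phi=A\Lambda(w)+(1+5\eta)\frac{J\bar u^2}{\sigma_w}+2A\Lambda_0\Big(\frac{\bar u}U\Big)^4. \tag{9}$$
At an unresolved level, put $\Phi=2A\Lambda_0$. This potential has three properties.

- It satisfies $0\le\Phi\le CAL$.
- The initial state has $\Phi\le\frac32A\Lambda_0$. An alarm therefore lowers Φ by at least $AL/2$ if $u\ge U$ or the level is unresolved.
- On passing from a low level to a high one, the change of σ alters the middle term by $O(U_1^2L^{1/8})=o(L)$. The indicator in Λ pays for this, so we may treat σ as unchanged.

We claim that every cycle satisfies
$$\mathbb E[\text{charged loss}+\Delta\Phi]\le\frac{\theta(1-\theta)+O(\eta)}{JW^2}+CAL\omega^2. \tag{10}$$

*Case 1: the level is unresolved and $e\le\omega\sqrt L$.* Sleeping steps are not charged, and Φ cannot increase. By (8), awake steps cost at most $CL/w^2\le CL\omega^2$.

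*Case 2: the level is unresolved with $e>\omega\sqrt L$, or resolved with $u>U_1$.* In both situations $e>4\omega$ and $u>U_1$, and in the first $u>\sqrt L$. By Lemma 5(b) and (8), the expected charged loss is at most $Ce^2$. The potential cannot increase, and it falls by at least $AL/2$ with probability at least $ce^2/L$. For large A, the left side of (10) is negative.

*Case 3: the level is resolved and $u\le U_1$.* After a regular run, evaluate Φ by (9) even if the new level is unresolved. That can happen only if $1/w<M\omega$, and the resulting error in expectation is at most $2A\Lambda_0/n\le CAL\omega^2$.

We list the remaining contributions to (10), each multiplied by $w^2$.

- Sleeping steps cost at most $(1+2\lambda)u^2$ if $u\le U$, since all lengths are then quiet. If $u>U$, they cost at most $CU_1^2$, by Lemma 5(b).
- If $u\le U$, an alarm with a sleeping core has probability at most $2/(L^4w^2)$, by Lemma 2 summed over the family. It contributes $o(1)$. If $u>U$, it lowers Φ.
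- A run is irregular with probability $O(U_1^8/L^4)=O(L^{-4/3})$. By Lemma 5(a), the subsequent loss and the change of Φ contribute $o(1)$.
- The loss during the run contributes at most $C\sigma(u^2+1)$. Choose $\sigma_0$ so that this is at most $\eta u^2+\eta/J$.
- On regular runs, the middle term of (9) contributes at most $-(1+2\eta)u^2+(1+5\eta)b$. Here b is the additive constant in (4) if $w<W$, and the sum of the last two terms of (5) if $w=W$.
- On regular runs, the last term of (9) contributes at most $(2\sigma A\Lambda_0/J)U^{-4}(C-u^4/2)$. This is at most $o(1)$, because $U^4=L^{4/3}$. If $u>U$, it is at most $-cL^{7/8}$, which outweighs $CU_1^2$.
- On regular runs, the first term of (9) contributes at most $-A/(2J)$ if $w<W$, and 0 if $w=W$.

Since $2\lambda\le\eta$, the sum is at most
$$(1+5\eta)b+\frac\eta J+o(1)-\frac A{2J}\mathbf 1\{w<W\}.$$
For $w<W$ this is negative when A is large. For $w=W$ it gives (10). The claim is proved.

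At most $|I|$ cycles start in I. Sum (10) over them, so that the potential telescopes. Their expected charged loss is at most $|I|$ times the right side of (10), plus $CAL$.

It remains to count the steps of I before the first rest. By Lemma 5(a) they cost at most $C\,\mathbb ER$, where R is evaluated at the start of I. For an arbitrary starting state this is $O(L\log L)$.

Now suppose the machine has run from its initial state. Whatever the earlier biases, it wakes at level w with probability at most $\sigma/n$ per step. It then stays awake for i further steps with probability at most $(1-\varepsilon/n)^i$. There are at most $1+\log_2L$ high levels, so at any fixed time
$$\Pr[\text{awake at a high level}]\le(1+\log_2L)L^{-1/8}/\varepsilon .$$
Hence $\mathbb ER=O(L)$.

Uncharged steps add at most $L\omega^2|I|$. Finally, use $JW^2\ge(1-2\eta)N$ together with
$$(p_t-\theta_t)^2\le(1+\eta)(p_t-\theta)^2+2\omega^2/\eta,\qquad \theta(1-\theta)\le\theta_t(1-\theta_t)+\eta+\omega^2/\eta .$$
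This gives (1) with $O(\eta)$ in place of η. Rescaling η and applying Lemma 1 completes the proof. ∎

## V. Optimality: The Minimax Result

Let $\mathcal R(N,T,S)$ be the infimum, over N-state machines, of the supremum of $\mathrm{Loss}([1,T])$ over deterministic bias sequences with at most S changes. The machine may depend on T and S.

**Theorem 2 (Minimax loss).** *For all $N\ge1$ and $0\le S<T$, with absolute implied constants,*
$$\mathcal R(N,T,S)\asymp\frac TN+(S+1)\log\frac{2T}{S+1}.$$

The two lower bounds adapt known methods. The first is a finite-horizon form of the Leighton–Rivest bound [3], argued through exponential families as in Jain and Tyagi [13]. The second is the usual cost of learning each segment afresh.

*Proof.* Put $\ell=\lfloor T/(S+1)\rfloor$.

*Upper bound.* Apply (2) with $\eta=1$ and $N'=\min(N,\ell)$ states, and note that $T/N'\le T/N+2(S+1)$. If $N'$ is below the threshold of Theorem 1, a constant estimate has loss at most $T=O(T/N')$.

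*Lower bound $T/N$.* Take a constant bias $\theta\in(0,1)$. Modify the machine so that each step returns it to its initial state with probability $\kappa=2/(T+2)$. On the reachable states the modified chain is irreducible. Its stationary law is
$$\pi_\theta=\sum_{t\ge1}\kappa(1-\kappa)^{t-1}\,\mathrm{Law}_\theta(\text{original state at time }t).$$

The Markov chain tree theorem [3] states that $\pi_\theta(i)$ is proportional to the sum, over spanning trees directed towards i, of the product of the transition probabilities on the edges. Each transition probability is a nonnegative combination of θ and $1-\theta$. Hence $\pi_\theta$ is the first marginal of a law
$$P_\theta(i,k)\propto c_{ik}\exp\big(k\psi(\theta)\big),\qquad 0\le k<N,\quad \psi(\theta)=\log\frac\theta{1-\theta},$$
where the $c_{ik}\ge0$ do not depend on θ. Let $\bar k(\theta)\in[0,N]$ be the mean of k, which is nondecreasing in θ. The sum of the two Kullback–Leibler divergences between $P_\theta$ and $P_{\theta'}$ equals
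$$\big(\psi(\theta')-\psi(\theta)\big)\big(\bar k(\theta')-\bar k(\theta)\big).$$

Divide $[1/4,3/4]$ into $Q=\lceil4\sqrt N\rceil$ equal parts. On each part ψ increases by less than $3/Q$, and on some part $\bar k$ increases by at most $N/Q$. For the endpoints of that part, the sum of divergences is at most $3/16$. By Pinsker's inequality, their stationary laws are within $1/4$ in total variation.

For one of these two biases, the estimate therefore errs by at least $1/(4Q)$ with $\pi_\theta$-probability at least $3/8$. Times after T have total weight $(1-\kappa)^T\le1/3$, and each earlier time has weight at most κ. Thus
$$\mathrm{Loss}([1,T])\ge\frac1{24\kappa}\cdot\frac1{16Q^2}\ge\frac{cT}N .$$

*Lower bound $(S+1)\log(2T/(S+1))$.* Use $S+1$ segments of length at least ℓ. Draw their biases independently from the density $g(\theta)=4\cos^2(2\pi(\theta-\frac12))$ on $[1/4,3/4]$, for which $\int g'^2/g=16\pi^2$.

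The van Trees inequality [14] bounds the Bayes squared error after i observations from below by
$$\Big(i\,\mathbb E\frac1{\theta(1-\theta)}+\int\frac{g'^2}g\Big)^{-1}\ge\frac1{16i/3+16\pi^2}.$$
Earlier segments carry no information about the current bias. Summing over $0\le i<\ell$ and over the segments finishes the proof. ∎

The last argument does not restrict memory. Thus order $T/\big((S+1)\log\frac{2T}{S+1}\big)$ states are necessary and sufficient to match unrestricted estimators within a constant factor.

Theorem 1 keeps the binomial variance only approximately. The exact law on N states is incompatible with fast recovery.

**Proposition 1 (Rigidity).** *Suppose a machine with states $0,\dots,N-1$ has stationary law $\mathrm{Binomial}(N-1,\theta)$ for every $\theta\in(0,1)$. Then each transition changes the state by at most one. With the readout $(2j+1)/(2N)$ of [1], a switch from equilibrium at $\theta=1/4$ to $\theta=3/4$ costs at least $N/512$ over the next $\lceil N/8\rceil$ steps.*

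*Proof.* Let $P^1$ and $P^0$ be the transition matrices on inputs 1 and 0, and put $r=\theta/(1-\theta)$. Stationarity reads
$$(1+r)\binom{N-1}jr^j=\sum_i\binom{N-1}ir^i\big(rP^1_{ij}+P^0_{ij}\big).$$
All coefficients are nonnegative. Comparing powers of r shows that $P^1_{ij}=P^0_{ij}=0$ when $|i-j|>1$.

At the switch, the mean estimate is at most $1/2$. It is therefore at most $5/8$ during the next $\lceil N/8\rceil$ steps. By Jensen's inequality, each of these steps loses at least $1/64$. ∎

## VI. Conclusion

For large N, an N-state learner can keep the stationary accuracy of the binomial chain to within $\eta/N$ and pay only $O_\eta(\log N)$ for each change of bias. Up to constants, the cost of limited memory and the cost of change simply add, and neither can be reduced.

**Limitations.** The construction counts states and treats random bits and transition logic as free. Its constants and the threshold $N_\eta$ are very large, and no hardware advantage is claimed. The $O(\log N)$ cost assumes that the biases are fixed in advance. From a worst-case state we prove only $O(\log N\log\log N)$, and we do not know whether the extra factor is needed. The logarithmic factor in the bound for gradual drift is not claimed to be optimal.

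## References

[1] J. Felix, "A hardware-native bit-serial learner with exact statistical structure," with supplementary material, 2026.

[2] F. J. Samaniego, "Estimating a binomial parameter with finite memory," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[3] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Trans. Inf. Theory*, vol. 32, no. 6, pp. 733–742, 1986.

[4] T. Berg, O. Ordentlich, and O. Shayevitz, "Deterministic finite-memory bias estimation," in *Proc. COLT*, 2021, arXiv:2206.09390.

[5] B. Ryabko, "The imaginary sliding window as a new data structure for adaptive algorithms," arXiv:0809.4743.

[6] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[7] A. György, T. Linder, and G. Lugosi, "Efficient tracking of large classes of experts," arXiv:1110.2755.

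[8] J. Veness, M. White, M. Bowling, and A. György, "Partition tree weighting," arXiv:1211.0587.

[9] T. Gafni, G. Iyengar, and A. Zeevi, "The cost of learning under multiple change points," arXiv:2602.11406, 2026.

[10] Z. Wu, Z. Wang, and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540, 2026.

[11] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[12] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, vol. 21, no. 10, pp. 840–842, 1978.

[13] A. Jain and H. Tyagi, "Effective memory shrinkage in estimation," in *Proc. IEEE ISIT*, 2018.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.
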